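\documentclass[pra,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}

\theoremstyle{plain}
\newtheorem{oracle}{Data Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{A short proof of the Quantum Sparsitron guarantees by greedy minimum finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Sparsitron theorem of Rebentrost et al.\ shows that a generalized linear model in $N$ dimensions can be learned from a number of samples logarithmic in $N$, in a quantum run time that grows as $\sqrt N$. We give a short proof of its guarantees by using a greedy learner in place of multiplicative weights. The learner has a single quantum subroutine, minimum finding. Its analysis consists of one calculus inequality, one telescoping sum, and two union bounds. For risk $\epsilon$ and $\ell_1$-norm $\lambda$, the run time drops from $\tOrd{\lambda^6\sqrt N/\epsilon^7}$ to $\tOrd{\lambda^4\sqrt N/\epsilon^3}$, and the output is an explicit sparse vector.
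\end{abstract}

\maketitle

\section{Introduction}

Generalized linear models (GLMs) are a basic tool of supervised learning. They predict a label from features $x\in[-1,1]^N$ as $\sigma(w\cdot x)$, with a known activation function $\sigma$ and unknown weights $w$. The Sparsitron of Klivans and Meka \cite{KM17} learns such a model under a bound $\Vert w\Vert_1\leq\lambda$ by multiplicative weight updates, and thereby also learns Ising models.

Rebentrost, Hamoudi, Ray, Wang, Yang, and Santha \cite{RHR21} obtained a quadratic quantum speedup in $N$ for this task. Their main result, Theorem 7 of Ref.~\cite{RHR21}, takes $T=\Ord{\lambda^2\log(N/\delta\epsilon)/\epsilon^2}$ training samples and $M=\Ord{\log(T/\delta)/\epsilon^2}$ validation samples. In time
\begin{equation}\label{eqOld}
\tOrd{\frac{\lambda^2T^2M\sqrt N}{\epsilon}\log\frac1\delta},
\end{equation}
it produces a classical description of a vector $q$ whose risk is at most $\epsilon$ with probability $1-\delta$. The samples may arrive online. The description gives any coordinate of $q$ in time $\tOrd{T}$, and a quantum state for $q$ with accuracy $\xi$ in time $\tOrd{T\sqrt N\log(1/\delta)\log(1/\xi)}$.

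The iterates of the Sparsitron are dense, so their norms and inner products must be estimated. The proof in Ref.~\cite{RHR21} builds these estimates from maximum finding and ratios of amplitude estimates. It carries the errors through the Hedge regret bound, a martingale inequality, and a validation stage that selects one iterate.

In this work, we prove all of the above guarantees with a learner whose iterates are sparse. Inner products are then computed exactly and classically, and the last iterate is the output. Amplitude estimation, regret bounds, martingales, and validation all drop out, and the bound (\ref{eqOld}) improves by a factor $TM$ (Theorem \ref{thmMain}). The theorem of Ref.~\cite{RHR21} is phrased for a particular algorithm, which outputs estimates that determine $q$. We prove it as a statement about the learning task, under the same assumptions and data access, and output $q$ itself. We do not reanalyze that algorithm. The only results we import are Hoeffding's inequality, quantum minimum finding, and the textbook circuit for a two-level rotation.

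Our learner is the Frank--Wolfe method \cite{FW56,Jag13}, applied to the matching loss of Auer, Herbster, and Warmuth \cite{AHW96}. The closest earlier work is by Chen and de Wolf \cite{CdW23}, who combine Frank--Wolfe with quantum minimum finding for $\ell_1$-constrained least squares. He and Lui \cite{HL25} extend this combination to smooth convex optimization. Classically, Ising models have been learned by $\ell_1$-constrained logistic regression \cite{WSD19}, also with a Frank--Wolfe solver \cite{ZKKW20}. The learning guarantees of Refs.~\cite{CdW23,WSD19} invoke generalization theorems for the whole $\ell_1$-ball. We only count the possible outputs, as in Occam's razor \cite{BEHW87}. Using the low complexity of greedy iterates in this way is an established idea in least-squares regression \cite{LBW96,BCDD08,Vij22}. Our contribution is to arrange these ideas into an elementary proof that covers every monotone Lipschitz activation with no loss in sample complexity.

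As for notation, $[N]=\{1,\dots,N\}$, $e_j$ is the $j$-th unit vector, and $\Vert x\Vert_{\max}=\max_j|x_j|$. The all-zero state of a register is $\ket{\bar0}$. Polylogarithmic factors are suppressed in $\tOrd{\cdot}$.

\section{Classical greedy algorithm}

\subsection{Learning problem}\label{secProblem}

Let $\sigma:\mathbb R\to[0,1]$ be non-decreasing and $1$-Lipschitz. Let $\mathcal D$ be a distribution on $[-1,1]^N\times[0,1]$ such that $\mathbb E[Y|X]=\sigma(w\cdot X)$ for $(X,Y)\sim\mathcal D$, where $\Vert w\Vert_1\leq\lambda$ and $\lambda$ is known. We take $\lambda>0$, since otherwise $w=0$. From independent samples $(x^{(t)},y^{(t)})$, $t\in[T]$, we seek a vector $v$ of small risk
\begin{equation}
\varepsilon(v):=\mathbb E\left[\left(\sigma(v\cdot X)-\sigma(w\cdot X)\right)^2\right].
\end{equation}
As in Refs.~\cite{KM17,RHR21}, we may assume that $w$ lies in the simplex
\begin{equation}
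S:=\{v\in\mathbb R^N: v\geq0,\ \Vert v\Vert_1=\lambda\}.
\end{equation}
To arrange this, replace $x$ by $(x,-x,0)$ and $w$ by $(w^+,w^-,\lambda-\Vert w\Vert_1)$, where $w^\pm$ are the positive and negative parts of $w$. This turns $N$ into $2N+1$, and a vector $(v',v'',v_0)$ in the new space makes the same predictions as $v'-v''$ in the old one. Any two points of $S$ are at $\ell_1$-distance at most $2\lambda$.

The analysis uses the matching loss $f$, its gradient $g$, and a squared distance $d$ between predictions on the sample:
\begin{align}
f(v)&:=\frac1T\sum_{t=1}^T\int_0^{v\cdot x^{(t)}}\left(\sigma(s)-y^{(t)}\right)ds,\\
g(v)&:=\frac1T\sum_{t=1}^T\left(\sigma(v\cdot x^{(t)})-y^{(t)}\right)x^{(t)},\\
d(u,v)&:=\frac1T\sum_{t=1}^T\left(\sigma(u\cdot x^{(t)})-\sigma(v\cdot x^{(t)})\right)^2.
\end{align}
They are linked by a form of the standard two-sided inequality for smooth convex functions.

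\begin{lemma}\label{lemSandwich}
For all $u,v\in\mathbb R^N$,
\begin{equation*}
\tfrac12d(u,v)\leq f(u)-f(v)-g(v)\cdot(u-v)\leq\tfrac12\Vert u-v\Vert_1^2.
\end{equation*}
\end{lemma}
\begin{proof}
The middle expression is the average over $t$ of $I=\int_b^a(\sigma(s)-\sigma(b))\,ds$, where $a=u\cdot x^{(t)}$ and $b=v\cdot x^{(t)}$. By monotonicity, $I$ is the area under $|\sigma(s)-\sigma(b)|$ between $a$ and $b$. With $c:=|\sigma(a)-\sigma(b)|\leq|a-b|$, the Lipschitz property gives
\begin{equation*}
\max\{c-|s-a|,0\}\leq|\sigma(s)-\sigma(b)|\leq|s-b|.
\end{equation*}
Integrating yields $c^2/2\leq I\leq(a-b)^2/2\leq\Vert u-v\Vert_1^2/2$.
\end{proof}

\subsection{Algorithm and learning guarantee}

Algorithm \ref{algGreedy} repeatedly moves toward the vertex of $S$ with the smallest gradient entry. The rounding in line 4 lets the search in line 5 run on short binary numbers.

\begin{figure}
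\begin{algorithm}[H]
\caption{Greedy GLM learner}\label{algGreedy}
\begin{algorithmic}[1]
\Require{Norm $\lambda>0$, probability $\delta\in(0,1)$, samples $(x^{(t)},y^{(t)})$ for $t\in[T]$.}
\State $L\gets\ln(6N/\delta)$, \ $K\gets\lfloor4\lambda\sqrt{T/L}\rfloor$.
\State $v^{(0)}\gets\lambda e_1$.
\For{$k=1\textrm{ to }K$}
\State For all $t\in[T]$, $r^{(t)}\gets\sigma(v^{(k-1)}\cdot x^{(t)})-y^{(t)}$, rounded to additive accuracy $\lambda/k^2$.
\State $j_k\gets\arg\min_{j\in[N]}\sum_{t=1}^Tr^{(t)}x^{(t)}_j$.
\State $v^{(k)}\gets\frac{k-1}{k+1}v^{(k-1)}+\frac{2}{k+1}\lambda e_{j_k}$.
\EndFor
\Ensure{The non-zero entries of $q=v^{(K)}$.}
\end{algorithmic}
\end{algorithm}
\end{figure}

For $k\geq1$, the update rule unrolls to
\begin{equation}\label{eqSparse}
v^{(k)}=\frac{2\lambda}{k(k+1)}\sum_{i=1}^k i\,e_{j_i}\in S.
\end{equation}
Thus the output belongs to a set $\mathcal H$ of at most $N^K$ vectors that does not depend on the samples.

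\begin{theorem}[Risk bound]\label{thmRisk}
Let $T\geq1$, $\delta\in(0,1)$, and $L=\ln(6N/\delta)$. With probability at least $1-\delta/2$ over the samples, every run of Algorithm \ref{algGreedy}, however it rounds and breaks ties, returns a vector $q$ with
\begin{equation}
\varepsilon(q)\leq28\lambda\sqrt{L/T}.
\end{equation}
\end{theorem}
\begin{proof}
If $K=0$, then $\varepsilon(q)\leq4\lambda^2<\lambda\sqrt{L/T}$. Assume $K\geq1$.

\emph{Descent.} This step is the usual Frank--Wolfe recursion \cite{Jag13}. Let $\Delta_k:=f(v^{(k)})-f(w)$. In iteration $k$, write $v=v^{(k-1)}$, $u=\lambda e_{j_k}$, and $\gamma=2/(k+1)$. The vector $\tilde g=\frac1T\sum_tr^{(t)}x^{(t)}$ satisfies $\Vert\tilde g-g(v)\Vert_{\max}\leq\lambda/k^2$. Since $w\in S$, the choice of $j_k$ gives $\tilde g\cdot(u-w)\leq0$. Hence
\begin{equation*}
g(v)\cdot(u-w)\leq2\lambda^2/k^2.
\end{equation*}
The lower bound of Lemma \ref{lemSandwich} gives $g(v)\cdot(w-v)\leq-\Delta_{k-1}$. The upper bound, applied to $v^{(k)}=v+\gamma(u-v)$ and $v$, then gives
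\begin{align*}
\Delta_k&\leq\Delta_{k-1}+\gamma\,g(v)\cdot(u-v)+2\lambda^2\gamma^2\\
&\leq(1-\gamma)\Delta_{k-1}+2\lambda^2\gamma/k^2+2\lambda^2\gamma^2.
\end{align*}
Multiplying by $k(k+1)$, we obtain
\begin{equation*}
k(k+1)\Delta_k-(k-1)k\Delta_{k-1}\leq\frac{4\lambda^2}{k}+\frac{8\lambda^2k}{k+1}\leq8\lambda^2.
\end{equation*}
Summing over $k\in[K]$ shows $\Delta_K\leq8\lambda^2/(K+1)$. By Lemma \ref{lemSandwich} for $q$ and $w$,
\begin{equation}\label{eqDescent}
d(q,w)\leq\frac{16\lambda^2}{K+1}+4\lambda\Vert g(w)\Vert_{\max}.
\end{equation}

\emph{Noise.} Since $\mathbb E[Y|X]=\sigma(w\cdot X)$, each entry of $g(w)$ is an average of $T$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality \cite{Hoe63} states that such an average exceeds $\rho$ in absolute value with probability at most $2e^{-T\rho^2/2}$. Hence, except with probability $2Ne^{-L}=\delta/3$,
\begin{equation}\label{eqNoise}
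\Vert g(w)\Vert_{\max}\leq\sqrt{2L/T}.
\end{equation}

\emph{Counting.} For fixed $v$, the quantity $d(v,w)$ is an average of $T$ independent variables in $[0,1]$ with mean $\varepsilon(v)$. As $e^{-z}\leq1-z/2$ on $[0,1]$,
\begin{equation*}
\mathbb E\left[e^{-Td(v,w)}\right]\leq\left(1-\varepsilon(v)/2\right)^T\leq e^{-T\varepsilon(v)/2}.
\end{equation*}
By Markov's inequality, the bound
\begin{equation}\label{eqCount}
\varepsilon(v)\leq2d(v,w)+2KL/T
\end{equation}
fails with probability at most $e^{-KL}$. It therefore holds for all $v\in\mathcal H$, and so for $q$, except with probability $N^Ke^{-KL}\leq\delta/6$.

Combining Eqs.~(\ref{eqDescent})--(\ref{eqCount}) and using $K\leq4\lambda\sqrt{T/L}\leq K+1$, we conclude that
\begin{align*}
\varepsilon(q)&\leq\frac{32\lambda^2}{K+1}+8\lambda\sqrt{\frac{2L}{T}}+\frac{2KL}{T}\\
&\leq\left(8+8\sqrt2+8\right)\lambda\sqrt{L/T}\leq28\lambda\sqrt{L/T}.\qedhere
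\end{align*}
\end{proof}

\section{Quantum greedy algorithm}

Only line 5 of Algorithm \ref{algGreedy} involves all $N$ coordinates, and it is the only step we make quantum. We use the input model of Ref.~\cite{RHR21}.

\begin{oracle}[Training set]\label{inputData}
Each feature $x_j^{(t)}$ is a number of $\Ord{1}$ bits. For each $t\in[T]$, we are given the label $y^{(t)}$ classically, together with a unitary $\ket j\ket c\to\ket j|c\oplus x_j^{(t)}\rangle$. A query takes unit time, and a classical evaluation of $\sigma$ takes time $\tOrd{1}$.
\end{oracle}

A query to $(x,-x,0)$ costs two queries to $x$, so the reduction to the simplex is available in this model. In the online setting, the samples are revealed one at a time and their unitaries remain available. This is also the sense used in Ref.~\cite{RHR21}, whose algorithm queries all earlier unitaries in every round.

The \emph{quantum version} of Algorithm \ref{algGreedy} performs line 5 by quantum minimum finding (Fact \ref{factMin} in Appendix \ref{appQuantum}), with failure probability $\delta/(2K)$.

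\begin{theorem}[Quantum learning of GLMs]\label{thmMain}
Let $\mathcal D$, $\sigma$, and $\lambda$ be as in Section \ref{secProblem}, and let $\epsilon,\delta\in(0,1)$. Suppose that
\begin{equation}
T=\left\lceil784\,\lambda^2\ln(6N/\delta)/\epsilon^2\right\rceil
\end{equation}
independent samples are given through Data Input \ref{inputData}. The quantum version of Algorithm \ref{algGreedy} lists the non-zero entries of a vector $q$ such that $\varepsilon(q)\leq\epsilon$ with probability at least $1-\delta$. It takes time
\begin{equation}\label{eqNew}
\tOrd{\frac{\lambda^2T\sqrt N}{\epsilon}\log\frac1\delta},
\end{equation}
and it can be run online within the same bound. From the output, any coordinate $q_j$ is obtained in time $\tOrd{T}$. For $\xi\in(0,1)$, the state $\ket q=\sum_j\sqrt{q_j/\Vert q\Vert_1}\ket j$ can be prepared deterministically to accuracy $\xi$ in time $\tOrd{T\log(1/\xi)}$.
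\end{theorem}
\begin{proof}
\emph{Correctness.} With probability at least $1-\delta/2$, all $K$ searches succeed, and the computation is a run of the classical Algorithm \ref{algGreedy}. By Theorem \ref{thmRisk} and a union bound, $\varepsilon(q)\leq28\lambda\sqrt{L/T}\leq\epsilon$ with probability at least $1-\delta$.

\emph{Run time.} If $K=0$, there is nothing to compute. Otherwise, $28\lambda\leq\epsilon\sqrt{T/L}$ gives
\begin{equation*}
1\leq K\leq\frac{\epsilon T}{7L}\leq\frac{112\lambda^2}{\epsilon}+\frac17,
\end{equation*}
so $K\leq T$ and $K=\Ord{\lambda^2/\epsilon}$. By Eq.~(\ref{eqSparse}), the inner products $v^{(k)}\cdot x^{(t)}$ are known multiples of the sums $\sum_{i\leq k}i\,x^{(t)}_{j_i}$. We maintain these sums exactly with $T$ queries per iteration, so line 4 takes time $\tOrd{T}$. Since $\lambda/k^2\geq1/(4K\sqrt T)$, each $r^{(t)}$ needs only $\Ord{\log(2T)}$ bits.

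For line 5, go through $t\in[T]$: query $x^{(t)}_j$, add $r^{(t)}x^{(t)}_j$ to an accumulator, and undo the query. The $r^{(t)}$ are classical constants of this circuit, which computes
\begin{equation*}
\ket j\ket{\bar0}\to\ket j\Big|\sum_{t=1}^Tr^{(t)}x^{(t)}_j\Big\rangle
\end{equation*}
exactly in time $\tOrd{T}$. By Fact \ref{factMin}, the $K$ iterations take time $\tOrd{KT\sqrt N\log(2K/\delta)}$, which is within the bound (\ref{eqNew}).

\emph{Online setting.} When sample $t$ arrives, rerun the algorithm on the first $t$ samples if $t$ is a power of two or $t=T$, and keep the current vector otherwise. These sample sizes add up to at most $3T$, and each run has at most $K$ iterations. Hence the bound (\ref{eqNew}) and the final guarantee are unchanged. Moreover, for each $t$, the vector held at time $t$ was fitted to more than $t/2$ samples. By Theorem \ref{thmRisk}, its risk is at most $40\lambda\sqrt{L/t}$ with probability at least $1-\delta$.

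\emph{Output.} The list has at most $\max\{K,1\}\leq T$ entries. Scanning it gives $q_j$, and Lemma \ref{lemState} prepares $\ket q$.
\end{proof}

One may also refit after every single sample. This multiplies the bound (\ref{eqNew}) by $T$, which leaves it a factor $M$ below the bound (\ref{eqOld}).

We close with the application to Ising models, using the reduction of Ref.~\cite{KM17}. Let $A$ be symmetric with zero diagonal, and let $Z\in\{-1,1\}^N$ have distribution
\begin{equation*}
P[Z=z]\propto\exp\Big(\sum_{i\neq j}A_{ij}z_iz_j+\sum_i\theta_iz_i\Big).
\end{equation*}
The width of the model is $\max_i(\sum_j|A_{ij}|+|\theta_i|)$.

\begin{cor}[Ising models]
Let the width be at most $\lambda$, and let $\epsilon,\delta\in(0,1)$. With quantum access to $T=\Ord{\lambda^2e^{24\lambda}\log(N/\delta)/\epsilon^4}$ independent samples, one can list the non-zero entries of a matrix $A^\ast$ such that $\max_{j,k}|A^\ast_{jk}-A_{jk}|\leq\epsilon$ with probability at least $1-\delta$. The run time is $\tOrd{\lambda^2e^{12\lambda}TN^{3/2}\log(1/\delta)/\epsilon^2}$.
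\end{cor}
\begin{proof}
Fix $j$. Let $Y=(1-Z_j)/2$, and let $X$ be $Z$ with its $j$-th entry set to $1$. Then $\mathbb E[Y|X]=\sigma(w\cdot X)$ with $\sigma(z)=1/(1+e^{-z})$, $w_j=-2\theta_j$, and $w_k=-4A_{jk}$ for $k\neq j$. Apply Theorem \ref{thmMain} with norm $4\lambda$, risk $e^{-12\lambda}\epsilon^2$, and failure probability $\delta/N$. Undoing the reduction to the simplex gives $q\in\mathbb R^N$ with $\Vert q\Vert_1\leq4\lambda$. Set $A^\ast_{jj}=0$ and $A^\ast_{jk}=-q_k/4$ for $k\neq j$.

On $[-4\lambda,4\lambda]$ we have $\sigma'=\sigma(1-\sigma)\geq e^{-4\lambda}/4$. The same bound shows that $Z_k$ has variance at least $e^{-4\lambda}$ given all other spins. Therefore, for $k\neq j$,
\begin{equation*}
\varepsilon(q)\geq\frac{e^{-8\lambda}}{16}\mathbb E\left[((q-w)\cdot X)^2\right]\geq e^{-12\lambda}(A^\ast_{jk}-A_{jk})^2.
\end{equation*}
Repeat for all $j$ on the same samples and take a union bound.
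\end{proof}

\section{Discussion and Conclusion}

We have derived the guarantees of the Quantum Sparsitron from $\Ord{\lambda^2/\epsilon}$ calls to minimum finding. Two features keep the proof short. First, a successful quantum step returns an exact minimizer, so no quantum estimation error enters the learning analysis. Second, the label noise has to be controlled only at the single point $w$. The union bound over outputs then concerns the non-negative, label-free quantity $d(v,w)$. It costs $KL/T$ rather than $\sqrt{KL/T}$, which is why plain counting attains the sample complexity of the Sparsitron.

We do not claim that the dependence on $\epsilon$ is optimal. For least squares with $\lambda=1$, Ref.~\cite{CdW23} reaches time $\tOrd{\sqrt N/\epsilon^2}$ by querying the samples in superposition over $t$ as well as $j$, an access that Data Input \ref{inputData} does not provide at unit cost.

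\appendix

\section{Quantum subroutines}\label{appQuantum}

\begin{fact}[Minimum finding \cite{DH96}]\label{factMin}
Suppose a circuit maps $\ket j\ket{\bar0}$ to $\ket j\ket{G_j}$ for $j\in[N]$, where each $G_j$ is a number of $\tOrd{1}$ bits. For $\eta\in(0,1/2]$, an index minimizing $G_j$ can be found with probability at least $1-\eta$, using the circuit and its inverse $\Ord{\sqrt N\log(1/\eta)}$ times and $\tOrd{\sqrt N\log(1/\eta)}$ further gates.
\end{fact}

Ref.~\cite{DH96} gives success probability $1/2$ for distinct values. The form above follows by breaking ties by index and keeping the best of $\lceil\log_2(1/\eta)\rceil$ runs. The next construction is standard.

\begin{lemma}[Sparse state preparation]\label{lemState}
Let $i_1,\dots,i_s\in[N]$ be distinct, let $p_1,\dots,p_s>0$ sum to one, and let $\xi\in(0,1)$. The state $\sum_a\sqrt{p_a}\ket{i_a}$ can be prepared in time $\tOrd{s\log(1/\xi)}$, with error at most $\xi$ both in Euclidean norm and in the $\ell_1$-norm of the measurement probabilities.
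\end{lemma}
\begin{proof}
Write the indices in binary, so that none is $\bar0$, and let $R_a=\sum_{b\geq a}p_b$. Start from $\ket{\bar0}$. For $a=1,\dots,s$, rotate the plane spanned by $\ket{\bar0}$ and $\ket{i_a}$ by the angle $\arcsin\sqrt{p_a/R_a}$. After step $a$, the state is $\sqrt{R_{a+1}}\ket{\bar0}+\sum_{b\leq a}\sqrt{p_b}\ket{i_b}$, and $R_{s+1}=0$. A two-level rotation takes $\Ord{\log^2N}$ CNOT and single-qubit gates \cite[Sec.~4.5.2]{NC00}. Specifying each angle to accuracy $\xi/(2s)$ gives Euclidean error at most $\xi/2$. By the Cauchy--Schwarz inequality, the probabilities then have $\ell_1$-error at most $\xi$.
\end{proof}

\end{document}
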